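# The Minimax CRPS Regret Against Mixtures of Experts, Including the Constant Term

Claude

*Autonomous unpublished manuscript*

## Abstract

A method that combines $N$ probabilistic forecasts online can be judged against the best static mixture of those forecasts in hindsight. For the continuous ranked probability score (CRPS) on $[a,b]$, Dhanuka et al. recently bounded this regret over $T$ rounds by $\frac{(b-a)(N-1)}{2}\ln T+C$. We determine the minimax regret up to an additive error that tends to zero. It equals

$$(b-a)\Big[\tfrac{N-1}{4}\ln\tfrac{T}{2\pi}+\tfrac12\ln Z_N+o(1)\Big],$$

where $Z_N$ is defined by an optimal control problem over time-varying experimental designs. We solve this problem exactly for two experts and asymptotically for many experts. We also show that the earlier algorithm can suffer asymptotically twice the optimal regret.

## 1 Introduction

Operational forecasters have access to several ensemble systems, and a mixture of these often scores better than any one of them. The best fixed mixture is therefore a natural benchmark for an online combiner. The AdaWeather paper [1] introduced the algorithm VT-MOS for this benchmark. Its main theorem states that

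$$\mathrm{Reg}_T\le \frac{(b-a)(N-1)}{2}\ln T+C, \tag{1}$$

with an unspecified constant $C=C(a,b,N)$.

The theory of square-loss regression [2, 3] suggests that the coefficient in (1) can be halved, and [1] anticipates this when the best mixture is interior. The next term is harder. Even for scalar regression, the standard upper and lower bounds differ by a multiple of $\ln\ln T$ [4]. We determine the minimax regret $\mathcal R_{T,N}$ through its constant term.

**Key Contributions:**

1. **The minimax regret up to $o(1)$.** We give an algorithm and a lower bound that agree up to $O\big((b-a)N^3T^{-1/6}\ln^2T\big)$. The coefficient of $\ln T$ is half that in (1), and there is no $\ln\ln T$ term.

2. **Explicit constants.** For two experts, $\mathcal R_{T,2}=(b-a)[\frac14\ln T+C_2+o(1)]$, where $C_2\approx-0.23$ is given by a one-dimensional integral. As $N\to\infty$, uniformly over $T\ge N^{19}$,
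$$\frac{\mathcal R_{T,N}}{b-a}=\frac{N-1}{4}\ln\frac{e^2\,T}{2\pi (N-1)^2}+\frac14\ln\frac{e}{3\pi}+o(1). \tag{2}$$

3. **A different algorithm is necessary.** The coefficient in (1) is exact for VT-MOS.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the algorithm, and Section 5 states the results and outlines the arguments. The appendices contain the complete proofs.

## 2 Related Work

**Aggregation under CRPS:** V'yugin and Trunov [5] showed that CRPS is mixable, so Vovk's aggregating algorithm [6] applies to it. Korotin et al. [7] extended this to general integral losses. Infinite pools of linear experts were studied under CRPS in [8] and under the Brier loss in [9]. The closest work is [1], which runs the aggregating algorithm with the uniform prior on mixtures.

**Online regression with square loss:** For $d$ features and outcomes in $[-1,1]$, the forecaster of Vovk [2] and Azoury and Warmuth [3] has leading regret term $d\ln T$, which is optimal [2]. For unconstrained comparators and features known in advance, Gaillard et al. [4] place the minimax regret between $d(\ln T-\ln\ln T-3-\ln d)$ and $d(1+\ln(1+T/d))$. Gerchinovitz and Yu [10] give rates on $\ell^1$-balls up to logarithmic factors.

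Exact minimax strategies are known without features [11, 12], and with features that satisfy restrictive joint constraints [13, 14]. We borrow two ideas from these papers. Our base forecaster is a function-valued version of the forward recursion of Malek and Bartlett [14]. The second stage of our lower bound adapts the randomised maximin strategies of [11, 12].

**Constant terms under logarithmic loss:** Expansions that contain a Jeffreys integral are classical in universal coding [15, 16, 17]. Versions with side information appear in [18, 19]. We use Shtarkov's normalisation argument, and the idea of choosing a prior that equalises regret. The Fisher information does not give the right prior for CRPS, and a control problem takes its place. We know of no earlier determination of the constant term for CRPS, or for square loss with arbitrary bounded adversarial features.

## 3 Problem Formulation

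### 3.1 Preliminaries

**Forecasts and observations.** In round $t$, each of $N\ge2$ experts announces a CDF $F_{n,t}$ on $[a,b]$. The learner announces a CDF $\hat F_t$, and then $y_t\in[a,b]$ is revealed. No assumption is made on the experts or the observations.

**Notation.** Put $d=N-1$. Let $\Theta\subset\mathbb R^N$ be the probability simplex, $\bar p=\mathbf 1/N$ its centre, $H$ its affine hull, and $V=\mathbf 1^\perp$. Fix an orthonormal basis $e_1,\dots,e_d$ of $V$. We write $|\cdot|$ for the Euclidean norm and $u(x)$ for the orthogonal projection of $x$ onto $V$. Matrices act on $V$ unless stated otherwise. Integrals over $H$ use $d$-dimensional Lebesgue measure, so $\operatorname{vol}\Theta=\sqrt N/d!$.

**Loss.** The score is $\mathrm{CRPS}(F,y)=\int_a^b(F(z)-\mathbf 1\{z\ge y\})^2dz$. We represent a CDF $F$ by the function $h(z)=2F(a+(b-a)z)-1$ on $[0,1]$. Up to null sets, these functions form the closed convex set $\mathcal C\subset L^2[0,1]$ of nondecreasing functions with values in $[-1,1]$.

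The experts then form a vector $x_t(z)\in[-1,1]^N$, and the observation becomes a step function $\omega_t\in\mathcal C$ with values $\pm1$. Define

$$\ell_t(h)=\int_0^1(h-\omega_t)^2dz,\qquad L_t(p)=\sum_{j\le t}\ell_j(\langle x_j,p\rangle)\quad(p\in H).$$

Then $\mathrm{CRPS}(F,y_t)=\frac{b-a}{4}\ell_t(h)$.

**Two-point rounds.** Suppose all experts are supported on $\{a,b\}$ and $y_t\in\{a,b\}$. Then $x_t\in[-1,1]^N$ and $\omega_t\in\{\pm1\}$ are almost everywhere constant, and every such pair can occur. By Jensen's inequality, the learner loses at least $(g_t-\omega_t)^2$, where $g_t$ is the integral of its forecast.

### 3.2 Aggregation algorithms

An algorithm maps the past and the current expert forecasts to $\hat F_t$. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\mathrm{CRPS}(\hat F_t,y_t)-\min_{p\in\Theta}\sum_{t=1}^T\mathrm{CRPS}\Big(\sum_np_nF_{n,t},\,y_t\Big).$$

The loss is convex, so randomisation cannot reduce the worst-case expected regret. We therefore consider deterministic algorithms.

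We use the following mixability theorem ([5]; see also [7, Section 4.2]), written in our scaling. Given finitely many $h^q\in\mathcal C$ and a probability vector $\mu$, the function

$$h=\frac12\ln\frac{\sum_q\mu(q)e^{-(h^q-1)^2/2}}{\sum_q\mu(q)e^{-(h^q+1)^2/2}} \tag{3}$$

belongs to $\mathcal C$. For every observation it satisfies

$$e^{-\ell_t(h)/2}\ge\sum_q\mu(q)e^{-\ell_t(h^q)/2}. \tag{4}$$

### 3.3 Problem statement

We seek $\mathcal R_{T,N}=\inf\sup\mathrm{Reg}_T$ up to a vanishing additive error. The infimum is over algorithms, and the supremum is over all sequences of expert forecasts and observations.

## 4 Method

### 4.1 The base forecaster

The base forecaster has a centre $q\in H$ and a parameter $\lambda>0$.

> **Algorithm 1 (base forecaster).** Set $A_0=\lambda I$ and $p_0=q$. In round $t$:
>
> 1. For $z\in[0,1]$, let $u_t=u(x_t(z))$, $v_t=u_t^\top A_{t-1}^{-1}u_t$ and $\beta_t=2/(1+\sqrt{1+4v_t})$.
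> 2. Let $g_t(z)=\beta_t(z)\langle x_t(z),p_{t-1}\rangle$. Output its $L^2$ projection $h_t^q$ onto $\mathcal C$.
> 3. Observe $\omega_t$. Set $A_t=A_{t-1}+\int_0^1\beta_tu_tu_t^\top dz$ and $p_t=p_{t-1}+A_t^{-1}\int_0^1(\omega_t-g_t)u_t\,dz$.

For ensemble forecasts the integrals are finite sums. The projection is isotonic regression followed by clipping.

### 4.2 The design problem

A *design* is a probability measure $\xi$ on $[-1,1]^N$. For $p\in\Theta$, writing $u=u(x)$, define

$$M(\xi)=\int uu^\top d\xi,\qquad K_p(\xi)=\int\langle x,p\rangle^2uu^\top d\xi,\qquad W_p(\xi)=M(\xi)-K_p(\xi).$$

All three matrices are positive semidefinite and have trace at most $N$.

A *plan* of length $\tau$ is a measurable family of designs $(\xi_s)_{0\le s\le\tau}$. Put $G_s=\int_0^sM(\xi_{s'})\,ds'$. The plan is *regular* if $G_s\succ0$ for all $s>0$. The value of a regular plan is

$$J_p(\xi)=\ln\det G_\tau-\int_0^\tau\operatorname{tr}\big(G_s^{-1}K_p(\xi_s)\big)\,ds\ \in[-\infty,\infty).$$

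Define

$$\Phi(p)=\sup\{J_p(\xi):\ \xi\text{ regular of length }1\},\qquad Z_N=\int_\Theta e^{\Phi(p)/2}\,dp. \tag{5}$$

Rescaling time shows that the supremum over regular plans of length $\tau$ is $\Phi(p)+d\ln\tau$.

The first term of $J_p$ rewards the adversary for making the experts disagree. The second charges it whenever the mixture $p$ is confident, because a sign with mean $\langle x,p\rangle$ has variance only $1-\langle x,p\rangle^2$.

### 4.3 Aggregating over centres

For $\lambda\ge2$ put

$$\rho=4N\sqrt{\lambda^{-1}\ln\lambda},\qquad \delta=N^3\lambda^{-1/2}\ln^2\lambda. \tag{6}$$

For $q\in H$, let $q_\Theta$ be the nearest point of $\Theta$. Let $[q]$ be a nearest point of the grid $\bar p+\lambda^{-1}\sum_i\mathbb Ze_i$.

> **Algorithm 2 (aggregated forecaster).** Let $q$ have density proportional to $e^{\Phi(q_\Theta)/2}\,\mathbf 1\{|q-q_\Theta|\le\rho\}$ on $H$. Let $\mu_1$ be the law of $[q]$, which has finite support. Run Algorithm 1 with parameter $\lambda$ from every centre in this support. In round $t$:
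>
> 1. Output (3), formed from the forecasts $h_t^q$ and the weights $\mu_t$.
> 2. Observe $\omega_t$ and set $\mu_{t+1}(q)\propto\mu_t(q)e^{-\ell_t(h_t^q)/2}$.

## 5 Theoretical Analysis

Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

### 5.1 Regret bound

**Theorem 1 (Minimax regret).** *There is an absolute constant $c_0>0$ such that the following hold for all $N\ge2$.*

*(a) If $\lambda\ge2$ and $\delta\le c_0$, then Algorithm 2 satisfies, for all $T$ simultaneously,*

$$\mathrm{Reg}_T\le(b-a)\Big[\frac d4\ln\frac{T+4\lambda}{2\pi}+\frac12\ln Z_N+O(\delta)\Big].$$

*(b) If $T\ge8$ and $N^3T^{-1/6}\ln^2T\le c_0$, then*

$$\mathcal R_{T,N}=(b-a)\Big[\frac d4\ln\frac{T}{2\pi}+\frac12\ln Z_N+O\big(N^3T^{-1/6}\ln^2T\big)\Big].$$

Part (a) with $\lambda=T^{1/3}$ gives the upper bound in (b). With a large fixed $\lambda$, the algorithm needs no horizon and is eventually within any prescribed $\varepsilon$ of the minimax value. The lower bound uses only two-point rounds, so the same expansion holds for probability forecasts of a binary event under square loss.

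The proof uses three lemmas. The first bounds the regret of Algorithm 1 by a quantity that depends on the confidence of the comparator.

**Lemma 2 (Variance-weighted regret).** *In Algorithm 1, let $\xi_t$ be the law of $\sqrt{\beta_t(z)}\,x_t(z)$ for uniform $z$. Then $\xi_t$ is a design, $A_t=A_{t-1}+M(\xi_t)$, and for all $p\in\Theta$,*

$$\sum_{t=1}^T\ell_t(h_t^q)-L_T(p)\le\lambda|p-q|^2+\sum_{t=1}^T\operatorname{tr}\big(A_{t-1}^{-1}W_p(\xi_t)\big).$$

For any plan of length $\tau$ and any $\lambda>0$, define

$$\begin{aligned}\Gamma_p^\lambda(\xi)&=\int_0^\tau\operatorname{tr}\big((\lambda I+G_s)^{-1}W_p(\xi_s)\big)ds\\&=\ln\det(I+G_\tau/\lambda)-\int_0^\tau\operatorname{tr}\big((\lambda I+G_s)^{-1}K_p(\xi_s)\big)ds.\end{aligned} \tag{7}$$

**Lemma 3 (Properties of $\Phi$).** *Let $p,p'\in\Theta$.*

*(i) $-d\ln4\le\Phi(p)\le1$.*

*(ii) With the supremum taken over plans of length $\tau$,*
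$$\Phi(p)+d\ln(\tau/\lambda)\le\sup_\xi\Gamma_p^\lambda(\xi)\le\Phi(p)+d\ln(4+\tau/\lambda).$$

*(iii) If $|p-p'|\le\varepsilon$, then $|\Phi(p)-\Phi(p')|\le4d\varepsilon+2d\sqrt N\,\varepsilon\ln(1+2/\varepsilon)$.*

**Lemma 4 (Discrete designs).** *Fix $p\in\Theta$, $\lambda>0$ and $n\ge1$. For designs $\xi_1,\dots,\xi_n$, put $A_t=\lambda I+\sum_{j\le t}M(\xi_j)$ and $D=\sum_{t\le n}\operatorname{tr}(A_{t-1}^{-1}W_p(\xi_t))$.*

*(i) Every such sequence has $D\le\Phi(p)+d\ln(4+n/\lambda)+Nd/\lambda$.*

*(ii) Some sequence of point masses has $D\ge\Phi(p)+d\ln(n/\lambda)$.*

These lemmas show that one base forecaster already halves the coefficient in (1). With $q=\bar p$ and $\lambda=N$, they give, for every $N$ and $T$,

$$\mathrm{Reg}_T\le\frac{b-a}{4}\big[d\ln(4+T/N)+2N\big].$$

**Proof sketch of Theorem 1.** By Lemmas 2 and 4, the forecaster with centre $q$ has rescaled regret at most about $\lambda|p-q|^2+\Phi(p)+d\ln(T/\lambda)$ against $p$. Aggregating over $q$ with prior $e^{\Phi/2}/Z_N$ cancels the dependence on $p$.

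For the lower bound, the adversary first uses experts that barely disagree. This stage takes a vanishing fraction of the rounds and nearly fixes the best mixture $q$. The adversary then follows a near-optimal plan for $q$, drawing outcomes so that the best mixture is a martingale. A Shtarkov sum over the first stage produces $Z_N$. Appendices A to C give the full proofs.

### 5.2 The value of the constant

**Theorem 5 (Solution of the design problem).**

*(a) Let $N=2$ and $\theta=|p_1-p_2|$. Then*

$$\Phi(p)=\begin{cases}\ln\dfrac{2(1-\theta)}{(1+\theta)^2}+3\theta-2\theta^2-\theta^2\ln\dfrac{1-\theta}{\theta},&0\le\theta\le\frac12,\\[2mm] 1-2\ln(1+\theta),&\frac12\le\theta\le1,\end{cases}$$

*with the value at $\theta=0$ given by continuity.*

*(b) For every $N$ and every $p\in\Theta$,*
$$\Phi(p)\le d\ln\frac Nd-\ln\frac{1+N|p|^2}{2}.$$

*(c) As $N\to\infty$, $Z_N/\operatorname{vol}\Theta\to\sqrt{2e/3}$.*

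The proof is in Appendix D and does not use Theorem 1.

By (a), $Z_2=\sqrt2\int_0^1e^{\Phi/2}d\theta\approx1.58$, so $C_2=\frac12\ln Z_2-\frac14\ln2\pi\approx-0.23$. By (c) and Stirling's formula, $Z_N\sim\sqrt{e/(3\pi)}\,(e/d)^d$. Substituting this into Theorem 1(b) proves (2).

The time dependence in (5) is essential. A constant plan has finite value only if $K_p=0$. For $N=2$ this limits its value to $\ln2-2\ln(1+\theta)$, which falls short of $\Phi(p)$ by $1-\ln2$ when $\theta\ge\frac12$.

### 5.3 The regret of VT-MOS

**Proposition 6.** *Run VT-MOS as analysed in [1], with the uniform prior, learning rate $2/(b-a)$ and exact integration. On some sequence its regret is $\frac{(b-a)(N-1)}{2}\ln T+O_N(b-a)$.*

The proof is in Appendix E.

## 6 Conclusion

We have determined the minimax CRPS regret against static mixtures through its constant term, and evaluated that term for two experts and for many experts.

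There are some limitations. Algorithm 1 is cheap and attains the optimal coefficient of $\ln T$, but Algorithm 2 needs $\Phi$ and a number of centres exponential in $N$. We have not optimised the error term or the exponent $19$ in (2). The results concern the worst case, and we report no experiments.

# Appendix

## A Proof of the Upper Bound

In Appendices A and B we assume Lemmas 2 to 4 and Theorem 5(c), which are proved afterwards. We take $c_0$ small enough. This forces $\lambda$ to be large and $N^2\rho$ to be small, and (6) gives $N^2\rho\ln\lambda=O(\delta)$. Both appendices use the following two facts.

**(F1)** If $p,p'\in\Theta$ and $|p-p'|\le\rho$, then $|\Phi(p)-\Phi(p')|=O(\delta)$. This follows from Lemma 3(iii).

**(F2)** The points of $H$ within distance $3\rho$ of the relative boundary of $\Theta$ have volume $O(\delta)Z_N$.

To prove (F2), note that $\Theta$ contains the ball of radius $1/N$ about $\bar p$ in $H$. The points in question therefore lie between the dilations of $\Theta$ about $\bar p$ with ratios $1\pm3N\rho$. Their volume is $O(N^2\rho)\operatorname{vol}\Theta$. Theorem 5(c) and Lemma 3(i) give $\operatorname{vol}\Theta=O(Z_N)$.

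**Proof of Theorem 1(a).** Let $\hat L$ be the cumulative rescaled loss of Algorithm 2. Telescoping (4) gives

$$e^{-\hat L/2}\ge\sum_q\mu_1(q)\exp\Big(-\frac12\sum_t\ell_t(h_t^q)\Big).$$

Fix $p\in\Theta$. By Lemmas 2 and 4(i),

$$\hat L-L_T(p)\le\Phi(p)+d\ln(4+T/\lambda)+\frac{Nd}{\lambda}-2\ln\sum_q\mu_1(q)e^{-\lambda|p-q|^2/2}. \tag{8}$$

By (F2) and $\Phi\le1$, the normalising constant of the density in Algorithm 2 is at most $Z_Ne^{O(\delta)}$.

Suppose $q\in H$ and $|q-p|\le\rho$. Then $|q-q_\Theta|\le\rho$ and $|q_\Theta-p|\le\rho$. By (F1), the density at $q$ is at least $e^{\Phi(p)/2-O(\delta)}/Z_N$. Since $|[q]-q|\le\sqrt d/\lambda$, we also have

$$\lambda|p-[q]|^2\le\lambda|p-q|^2+2\sqrt d\,\rho+d/\lambda=\lambda|p-q|^2+O(\delta).$$

A union bound over coordinates shows that $\mathcal N(p,\lambda^{-1}I)$ puts mass at most $2de^{-\lambda\rho^2/(2d)}=O(\delta)$ outside this ball. Therefore

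$$\sum_q\mu_1(q)e^{-\lambda|p-q|^2/2}\ge\frac{e^{\Phi(p)/2-O(\delta)}}{Z_N}\Big(\frac{2\pi}{\lambda}\Big)^{d/2}.$$

Inserting this in (8) gives $\hat L-L_T(p)\le d\ln\frac{T+4\lambda}{2\pi}+2\ln Z_N+O(\delta)$. Multiply by $(b-a)/4$. ∎

## B Proof of the Lower Bound

We complete the proof of Theorem 1(b). Set

$$\lambda=T^{1/3},\qquad k=\lceil T^{5/6}\rceil,\qquad n=T-dk,$$

with $\rho$ and $\delta$ as in (6). Then $d\lambda^2/k=O(\delta)$ and $d\ln(T/n)=O(\delta)$.

Fix a learner whose regret is at most $\frac{b-a}{4}R$ on every sequence. We use only two-point rounds, so we may charge the learner $(g_t-\omega_t)^2$ for a real number $g_t$. Let $\Theta^-$ be the set of points of $\Theta$ at distance at least $2\rho$ from its relative boundary.

**First stage.** For each $i\le d$, play $k$ rounds with $x=\sqrt{\lambda/k}\,e_i$. Let $S_i$ be the sum of the outcomes in these rounds, and put $S=\sum_iS_ie_i$. Completing the square gives

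$$L_{dk}(p)=dk-\frac{|S|^2}{k}+\lambda|p-q|^2,\qquad q=\bar p+\frac{S}{\sqrt{\lambda k}}. \tag{9}$$

Write the learner's loss in this stage as $dk+U$. For a fair sign $\omega$ and any real $g$,

$$\mathbb E\,e^{-((g-\omega)^2-1)/2}=e^{-g^2/2}\cosh g\le1.$$

Hence, if the first-stage outcomes are independent fair signs,

$$\mathbb E\,e^{-U/2}\le1. \tag{10}$$

**Second stage.** Fix first-stage outcomes for which $q\in\Theta^-$. We claim that

$$R\ge U+\frac{|S|^2}{k}+\Phi(q)+d\ln\frac n\lambda-O(\delta). \tag{11}$$

Number the remaining rounds $1,\dots,n$. Lemma 4(ii) provides $x_1,\dots,x_n\in[-1,1]^N$ such that

$$\sum_tv_t\big(1-\langle x_t,q\rangle^2\big)\ge\Phi(q)+d\ln(n/\lambda), \tag{12}$$

where $u_t=u(x_t)$, $A_t=\lambda I+\sum_{j\le t}u_ju_j^\top$ and $v_t=u_t^\top A_{t-1}^{-1}u_t$. We have $v_t\le N/\lambda\le1$, so

$$\sum_tv_t\le2\sum_t\ln(1+v_t)=2\ln\det(A_n/\lambda)=O(N\ln T). \tag{13}$$

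Put $p_0=q$ and $m_t=\langle x_t,p_{t-1}\rangle$. Call round $t$ *active* if $|p_{t-1}-q|\le\rho$.

- In an active round, play $x_t$, draw a sign $\omega_t$ with mean $m_t$, and set $p_t=p_{t-1}+A_t^{-1}u_t(\omega_t-m_t)$.
- In an inactive round, play the zero vector, draw a fair sign, and set $p_t=p_{t-1}$.

Each step has length at most $2\sqrt N/\lambda\le\rho$. By induction $|p_t-q|\le2\rho$, so $p_t\in\Theta$ and $|m_t|\le1$. The process is therefore well defined. Once a round is inactive, so are all later rounds.

By (9) and the recursive least squares formula, $p_t$ minimises the cumulative loss over $H$, and hence over $\Theta$. The minimum increases by $(\omega_t-m_t)^2/(1+v_t)$ in an active round and by $1$ in an inactive round. The learner's conditional expected loss is at least $1-m_t^2$ and $1$, respectively. It follows that

$$R\ge U+\frac{|S|^2}{k}+\sum_t\frac{v_t}{1+v_t}\,\mathbb E\big[(1-m_t^2)\mathbf 1\{t\text{ active}\}\big]. \tag{14}$$

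The sequence $p_t$ is a martingale whose increments have length at most $2|A_t^{-1}u_t|$. The Sherman–Morrison formula gives

$$A_{t-1}^{-1}-A_t^{-1}=(1+v_t)A_t^{-1}u_tu_t^\top A_t^{-1},$$

so $\sum_t|A_t^{-1}u_t|^2\le d/\lambda$. Thus $\mathbb E|p_t-q|\le2\sqrt{d/\lambda}$. Azuma's inequality, applied to each coordinate, gives

$$\mathbb P(|p_t-q|>\rho)\le2d\,e^{-\lambda\rho^2/(8d^2)}\le2d\lambda^{-2}.$$

Since $|m_t^2-\langle x_t,q\rangle^2|\le2\sqrt N|p_{t-1}-q|$, the $t$-th summand in (14) is at least

$$v_t\big(1-\langle x_t,q\rangle^2-O(N\lambda^{-1/2})\big).$$

Together with (12) and (13), this proves (11).

**Summing over the first stage.** Inequality (11) bounds $e^{-U/2}$ from below whenever $q\in\Theta^-$. By (10),

$$e^{R/2}\ge e^{-O(\delta)}(n/\lambda)^{d/2}\,\mathbb E\Big[e^{|S|^2/(2k)+\Phi(q)/2}\,\mathbf 1\{q\in\Theta^-\}\Big]. \tag{15}$$

The conditions $S_i\equiv k\pmod 2$ place $q$ in a translated cubic lattice $\Lambda$ of spacing $2/\sqrt{\lambda k}$. A point of $\Lambda\cap\Theta$ has $|S_i|\le\sqrt{\lambda k}\le k/2$, so each such point is attained. For integers $s\equiv k\pmod2$ in this range, Stirling's formula gives

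$$\mathbb P(S_i=s)=\sqrt{\frac2{\pi k}}\exp\Big(-\frac{s^2}{2k}+O\Big(\frac1k+\frac{s^2}{k^2}+\frac{s^4}{k^3}\Big)\Big).$$

The error in the exponent is $O(\lambda^2/k)$. The expectation in (15) is therefore at least

$$e^{-O(\delta)}\Big(\frac2{\pi k}\Big)^{d/2}\sum_{q\in\Lambda\cap\Theta^-}e^{\Phi(q)/2}.$$

The lattice cells have diameter at most $\rho$. Those centred in $\Theta^-$ cover every point of $\Theta$ at distance at least $3\rho$ from the boundary. By (F1), (F2) and $\Phi\le1$, the last sum is at least $e^{-O(\delta)}(\lambda k/4)^{d/2}Z_N$.

Hence $e^{R/2}\ge e^{-O(\delta)}(n/2\pi)^{d/2}Z_N$, which gives

$$R\ge d\ln\frac T{2\pi}+2\ln Z_N-O(\delta).\qquad∎$$

## C Proofs of the Lemmas

**Proof of Lemma 2.** The number $\beta=2/(1+\sqrt{1+4v})$ lies in $(0,1]$ and solves $\beta+\beta^2v=1$. The first two claims follow at once. For $v>0$, $\omega=\pm1$ and real $f,m$, expanding both sides gives

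$$\frac{(f-m)^2}{v}+(f-\omega)^2+\beta v(1-\beta f^2)-(\beta m-\omega)^2=\frac{(f-\beta m-\beta v\omega)^2}{\beta v}. \tag{16}$$

For $p\in H$, write $f=\langle x_t(z),p\rangle$ and define

$$\tilde\ell_t(p)=\int_0^1\big[(f-\omega_t)^2+\beta_tv_t(1-\beta_tf^2)\big]dz=\int_0^1\big[\beta_tf^2-2\omega_tf+1+\beta_tv_t\big]dz.$$

Let $Q_t(p)=\lambda|p-q|^2+\sum_{j\le t}\tilde\ell_j(p)$. The second expression for $\tilde\ell_t$ and step 3 of Algorithm 1 show by induction that

$$Q_t(p)=\min_HQ_t+(p-p_t)^\top A_t(p-p_t).$$

Put $m=\langle x_t(z),p_{t-1}\rangle$. By Cauchy–Schwarz, $(f-m)^2\le v_t\,(p-p_{t-1})^\top A_{t-1}(p-p_{t-1})$. So (16) yields, for every $z$,

$$(g_t-\omega_t)^2\le(p-p_{t-1})^\top A_{t-1}(p-p_{t-1})+(f-\omega_t)^2+\beta_tv_t(1-\beta_tf^2).$$

This also holds when $v_t=0$, because then $g_t=m=f$.

Integrating over $z$ and minimising over $p$ gives $\ell_t(g_t)\le\min Q_t-\min Q_{t-1}$. Since $\omega_t\in\mathcal C$, projection onto $\mathcal C$ does not increase the loss. Hence $\sum_t\ell_t(h_t^q)\le Q_T(p)$ for every $p$. Finally,

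$$\int_0^1\beta_tv_t(1-\beta_tf^2)\,dz=\operatorname{tr}\big(A_{t-1}^{-1}W_p(\xi_t)\big).\qquad∎$$

**Proof of Lemma 3.** Let $\xi^p$ be the law of $\frac12(\sigma-\langle\sigma,p\rangle\mathbf 1)$, where $\sigma$ is uniform on $\{\pm1\}^N$. This is a design with $M=I/4$ and $K_p=0$.

(i) The constant plan $\xi^p$ gives the lower bound. For the upper bound, $\operatorname{tr}G_1\le N$ implies $\ln\det G_1\le d\ln(N/d)\le1$.

(ii) By (7), a regular plan satisfies $\Gamma_p^\lambda\ge J_p-d\ln\lambda$. This gives the lower bound.

Now take any plan $\xi$ of length $\tau$, and precede it by $\xi^p$ for time $4\lambda$. The result is regular, has length $\tau+4\lambda$, and has value $\Gamma_p^\lambda(\xi)+d\ln\lambda$. This value is at most $\Phi(p)+d\ln(\tau+4\lambda)$.

(iii) On the cube, $|\langle x,p\rangle^2-\langle x,p'\rangle^2|\le2\sqrt N\varepsilon$. Every plan of length $1$ therefore satisfies

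$$|\Gamma_p^\varepsilon-\Gamma_{p'}^\varepsilon|\le2\sqrt N\varepsilon\ln\det(I+G_1/\varepsilon)\le2d\sqrt N\varepsilon\ln(1+2/\varepsilon).$$

Apply (ii) with $\tau=1$ and $\lambda=\varepsilon$. ∎

**Proof of Lemma 4.** (i) Consider the plan equal to $\xi_t$ on $(t-1,t]$. On this interval $(\lambda I+G_s)^{-1}\succeq A_t^{-1}$. Since $0\preceq W_p\preceq NI$,

$$D\le\Gamma_p^\lambda+N\sum_t\operatorname{tr}(A_{t-1}^{-1}-A_t^{-1})\le\Gamma_p^\lambda+Nd/\lambda.$$

Now use Lemma 3(ii).

(ii) Take any plan $\xi$ of length $n$. Draw independent points $x_t$ with laws $\int_{t-1}^t\xi_s\,ds$, and use the point masses at the $x_t$. Matrix inversion is operator convex, so for $s\in[t-1,t]$,

$$\mathbb E[A_{t-1}^{-1}]\succeq(\lambda I+G_{t-1})^{-1}\succeq(\lambda I+G_s)^{-1}.$$

By independence, $\mathbb ED\ge\Gamma_p^\lambda(\xi)$. The maximum of $D$ over $(x_1,\dots,x_n)$ exists by compactness, and it is therefore at least $\sup_\xi\Gamma_p^\lambda(\xi)$. Apply Lemma 3(ii). ∎

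## D Proof of Theorem 5

### D.1 Two experts

Put $\kappa=1+\theta$. For $x\in[-1,1]^2$, let $w=\kappa|x_1-x_2|/2\in[0,\kappa]$, so that $|u|^2=2w^2/\kappa^2$. The constraint on $x$ is $|x_1+x_2|+|x_1-x_2|\le2$. For given $w$, the least possible value of $|\langle x,p\rangle|$ is therefore $(w-1)_+$. Define

$$\psi(Y)=\min_{0<w\le\kappa}\big[Y/w^2+(w-1)_+^2\big]\qquad(Y>0).$$

This function is continuous, increases from $0$ to $\infty$, and satisfies $\psi(Y)\le Y$. Its minimiser $w(Y)$ is continuous and lies in $[1,\kappa]$.

For a regular plan of length $\tau$, put $Y_s=\kappa^2G_s/2$, so that $Y_s'=\int w^2d\xi_s$. Every $x$ satisfies

$$w^2\psi(Y)/Y\le1+\langle x,p\rangle^2w^2/Y.$$

Integrating along the plan gives

$$J_p-\tau\le\ln\frac{2Y_\tau}{\kappa^2}-\Psi(Y_\tau),\qquad\text{where }\ \Psi(Y)=\int_0^Y\frac{\psi(y)}{y}\,dy. \tag{17}$$

Equality holds for the plan of point masses that solves $Y_s'=w(Y_s)^2$ and uses the least value of $|\langle x,p\rangle|$. This plan reaches every value of $Y_\tau>0$ as $\tau$ varies.

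The supremum of the left side of (17) over all lengths and plans is $\Phi(p)+\sup_\tau(\ln\tau-\tau)=\Phi(p)-1$. The right side is largest at the solution $Y^*$ of $\psi(Y^*)=1$. Thus

$$\Phi(p)=1+\ln(2Y^*/\kappa^2)-\Psi(Y^*). \tag{18}$$

For $Y\le\kappa^3\theta$, the minimiser $w=w(Y)$ satisfies

$$Y=w^3(w-1),\qquad\psi(Y)=(w-1)(2w-1),\qquad\Psi(Y)=4w^2-10w+6+3\ln w.$$

For larger $Y$, we have $w(Y)=\kappa$ and $\psi(Y)=Y/\kappa^2+\theta^2$.

If $\theta\ge\frac12$, then $w(Y^*)=\frac32$, $Y^*=\frac{27}{16}$ and $\Psi(Y^*)=\ln\frac{27}{8}$. If $\theta\le\frac12$, then $Y^*=\kappa^3(1-\theta)$ and

$$\Psi(Y^*)=\big(4\theta^2-2\theta+3\ln\kappa\big)+\kappa(1-2\theta)+\theta^2\ln\frac{1-\theta}{\theta}.$$

Substituting in (18) proves (a). ∎

### D.2 An upper bound for all $N$

The argument is a dynamic form of the usual dual bound for D-optimal designs. Put

$$r^2=N|p-\bar p|^2=N|p|^2-1,\qquad C=\frac dN\Big(I+\frac N2(p-\bar p)(p-\bar p)^\top\Big).$$

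For $x$ in the cube, let $m=\langle x,p\rangle$ and $\bar x=\langle x,\bar p\rangle$. Then $|u|^2\le N(1-\bar x^2)$, so

$$u^\top Cu\le d\big(1-\bar x^2+\tfrac12(m-\bar x)^2\big)\le d(1+m^2).$$

Multiplying by $1-m^2$ shows that $\operatorname{tr}(CW_p(\xi))\le d$ for every design $\xi$.

Let $\phi(t)=t$ for $t\le1$ and $\phi(t)=1+\ln t$ for $t\ge1$. This function is $C^1$. For $t>0$ it satisfies $\phi(t)\ge1+\ln t$ and $\phi'(t)=\min(1,1/t)$.

For a regular plan of length $1$, put $X_s=C^{1/2}G_sC^{1/2}$ and $B_s=C^{1/2}\phi'(X_s)C^{1/2}$. Then $B_s\preceq C$ and $B_s\preceq G_s^{-1}$. Using $M=W_p+K_p$,

$$d+\ln\det X_1\le\operatorname{tr}\phi(X_1)=\int_0^1\operatorname{tr}(B_sM(\xi_s))\,ds\le d+\int_0^1\operatorname{tr}(G_s^{-1}K_p(\xi_s))\,ds.$$

Hence $J_p\le-\ln\det C=d\ln(N/d)-\ln(1+r^2/2)$, which is (b). ∎

### D.3 Many experts

Here $\tilde O$ hides fixed powers of $\ln N$, and matrix errors are in operator norm.

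Call $p$ *typical* if $\max_np_n\le2(\ln N)/N$ and $r^2\in[\frac12,2]$. A uniform point of $\Theta$ is a normalised vector of independent exponential variables. It is therefore typical with probability tending to $1$, and $r^2\to1$ in probability.

We will show that, uniformly over typical $p$,

$$\Phi(p)\ge1+\ln c-o(1),\qquad\text{where }\ c=\frac1{1+r^2/2}. \tag{19}$$

Together with (b), this gives $\Phi(p)\to1+\ln\frac23$ in probability. Since $\Phi\le1$, bounded convergence then proves (c).

Let $\nu=\mathbf 1/\sqrt N$ and $w=(p-\bar p)/|p-\bar p|$. These vectors are orthonormal, their entries are $\tilde O(N^{-1/2})$, and $\sqrt Np=\nu+rw$. Put $P=\nu\nu^\top+ww^\top$ on $\mathbb R^N$ and $\epsilon=1/(1+\ln^2N)$.

**First design.** Let $\xi'$ be the law on $\{\pm1\}^N$ with weights proportional to $\exp(-\frac12(\ln N)^2x^\top Px)$. This weight equals $\mathbb E\,e^{\mathrm i\langle\zeta,x\rangle}$ for $\zeta\sim\mathcal N(0,(\ln N)^2P)$. Averaging over the signs gives, for $i\ne j$,

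$$\mathbb E_{\xi'}[x_ix_j]=-\frac{\mathbb E\big[\sin\zeta_i\sin\zeta_j\prod_{l\ne i,j}\cos\zeta_l\big]}{\mathbb E\prod_l\cos\zeta_l}.$$

Except with probability $e^{-(\ln N)^2/2}$, we have $|\zeta|\le\ln^2N$, and hence $\max_l|\zeta_l|=\tilde O(N^{-1/2})$. On this event both products equal $e^{-|\zeta|^2/2}(1+\tilde O(1/N))$, and $\sin\zeta_i=\zeta_i(1+\tilde O(1/N))$.

Gaussian integration gives $\mathbb Ee^{-|\zeta|^2/2}=\epsilon$ and $\mathbb E[\zeta\zeta^\top e^{-|\zeta|^2/2}]=\epsilon(1-\epsilon)P$. Thus $\mathbb E_{\xi'}[x_ix_j]=-(1-\epsilon)P_{ij}+\tilde O(N^{-2})$. Since $P_{ii}=\tilde O(1/N)$, we obtain, on $\mathbb R^N$,

$$\mathbb E_{\xi'}[xx^\top]=I-(1-\epsilon)P+\tilde O(1/N). \tag{20}$$

The estimate of the denominator also shows that, for large $N$, the law $\xi'$ has density at most $2/\epsilon$ with respect to uniform signs.

**Second design.** Let $\xi''$ consist of independent signs with mean vector $\gamma=\sqrt{c/\epsilon}\,(w-\frac r2\nu)$. The entries of $\gamma$ are $\tilde O(N^{-1/2})$, so this law exists for large $N$. On $\mathbb R^N$,

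$$\mathbb E_{\xi''}[xx^\top]=I+\gamma\gamma^\top+\tilde O(1/N). \tag{21}$$

Under either design, the inner product of $x$ with a unit vector has fourth moment $\tilde O(1)$. For $\xi'$ this follows from the density bound. For $\xi''$ it follows from independence and $|\gamma|=\tilde O(1)$. By Cauchy–Schwarz, both designs satisfy

$$\mathbb E\big[\langle x,p\rangle^2\langle x,w\rangle^2\big]=\tilde O(1/N). \tag{22}$$

**The plan.** Use $\xi'$ on $[0,1-\epsilon]$ and $\xi''$ on $(1-\epsilon,1]$. With $\lambda=N^{-2}$, Lemma 3(ii) and (7) give

$$\Phi(p)\ge\ln\det G_1-\int_0^1\operatorname{tr}\big((\lambda I+G_s)^{-1}K_p(\xi_s)\big)ds-o(1). \tag{23}$$

By (20) and (21), $G_1=I-(1-c-o(1))ww^\top+\tilde O(1/N)$ on $V$. So one eigenvalue of $G_1$ is $c+o(1)$, and the other $N-2$ are $1+\tilde O(1/N)$.

Sign vectors satisfy $|u|^2=N-\langle x,\nu\rangle^2$ exactly. By (20) and (21) again, $\operatorname{tr}G_1=N-cr^2/4+o(1)$. Applying $\ln t=t-1+O((t-1)^2)$ to the $N-2$ eigenvalues near $1$ gives

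$$\ln\det G_1=\ln c+2-c-cr^2/4+o(1). \tag{24}$$

Both designs have $M\succeq(1-o(1))(I-ww^\top)+\frac\epsilon2ww^\top$. Therefore

$$u^\top(\lambda I+G_s)^{-1}u\le\frac{(1+o(1))N+2\langle x,w\rangle^2/\epsilon}{s+\lambda}.$$

The quantity $N\,\mathbb E\langle x,p\rangle^2$ is $O(\epsilon)$ under $\xi'$, and equals $cr^2/(4\epsilon)+O(1)$ under $\xi''$. Using (22), the integral in (23) is at most

$$O(\epsilon\ln N)+\tilde O(1/N)+cr^2/4+o(1)=cr^2/4+o(1).$$

With (24), this gives $\Phi(p)\ge\ln c+2-c(1+r^2/2)-o(1)$, which is (19). ∎

## E Proof of Proposition 6

Use two-point rounds with $x_t=(0,-1,\dots,-1)$ and $\omega_t=1$. A mixture with $s=1-p_1$ forecasts $-s$ and loses $(1+s)^2$. The best mixture thus loses $1$ per round.

After $t$ rounds, the VT-MOS posterior of $s$ has density proportional to $s^{d-1}e^{-t(s+s^2/2)}$ on $[0,1]$. Rescaling $s$ by $t$ gives $\mathbb Es=d/t+O_N(t^{-2})$ and $\mathbb Es^2=O_N(t^{-2})$.

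The next forecast is (3) with the sums replaced by posterior expectations:

$$\frac12\ln\frac{\mathbb E\,e^{-s-s^2/2}}{\mathbb E\,e^{s-s^2/2}}=-\frac dt+O_N(t^{-2}).$$

Its excess loss is $2d/t+O_N(t^{-2})$. Summing over $t$ and multiplying by $(b-a)/4$ proves the claim. ∎
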